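# Performative Prediction with Bandit Feedback: A Short Proof of the Reparameterization Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Tang, Ho and Liu study performative prediction when the risk is convex in the parameter of the induced distribution, though possibly not in the model. Their main theorem gives regret $\widetilde O((d_\Theta+d_\Phi)N_{\mathsf{KL}}^{1/6}N^{5/6})$ after $N$ samples, where $N_{\mathsf{KL}}$ is the sample cost of one KL estimate. We give a short, self-contained proof of this bound, with the same assumptions, the same oracle tolerances and the same dependence on dimension. We keep their two-level design, but make the inner level stop so early that its regret needs no analysis. What remains is one martingale inequality for the outer level and a pigeonhole and volume argument for the inner level. Some change to the algorithm is necessary: with the parameter values in the original proof, the printed procedure can have linear regret.

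## 1 Introduction

In *performative prediction* (Perdomo et al., 2020), a population reacts to the model used to make predictions about it. Deploying $\theta\in\Theta$ produces data from a distribution $\mathcal D(\theta)$, and the model is judged by its *performative risk*
$$\mathsf{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$
The learner discovers the map $\mathcal D$ only through deployments, and pays for every sample. If the $i$-th sample $z^{(i)}$ is drawn under the model $\theta^{(i)}$, the regret is
$$\mathcal R_N=\sum_{i=1}^N\ell(z^{(i)};\theta^{(i)})-N\cdot\mathsf{PR}(\theta_{\mathsf{OPT}}),$$
where $\theta_{\mathsf{OPT}}$ minimizes $\mathsf{PR}$.

Chen et al. (2024) attack non-convex risks by *reparameterization*. An outer algorithm proposes distributions, and an inner algorithm looks for models that induce them. Their analysis proves a regret bound at each level, and then converts the inner regret, measured in KL divergence, into performative regret. It passes through ten claims, several lemmas and four long regret decompositions. This paper gives a more direct route.

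### 1.1 Our Contributions

**A Proof without Inner Regret.** Our inner algorithm reaches a target with $\widetilde O(d_\Theta^3)$ KL estimates. This is so few that we can charge the largest possible loss to all of its samples.

**A Single Concentration Step.** The outer algorithm needs the inner one to be accurate only in expectation. No union bound across calls is needed, and the algorithm does not depend on the confidence level.

Together these give the main result of Chen et al.

**Theorem 1 (Informal).** *Under the assumptions of Chen et al. (2024), and at the oracle tolerances chosen in their proof, a two-level zeroth-order algorithm has regret $\widetilde O((d_\Theta+d_\Phi)N_{\mathsf{KL}}^{1/6}N^{5/6})$ with high probability.*

Theorem 4 is the precise statement. It concerns modified versions of their procedures $\mathsf{MinimizePR}$ and $\mathsf{LearnModel}$. Appendix A shows that the bound fails for the printed procedures with the printed parameters.

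### 1.2 Related Work

**Performative Prediction.** The setting, the assumptions and the target bound are due to Chen et al. (2024). We know of no later proof of their theorem. Other approaches to performative optimality assume conditions that make the risk convex in the model (Miller et al., 2021), or build on Lipschitz bandits (Jagadeesan et al., 2022). Kehrenberg et al. (2026) survey the area. The two-level design goes back to Roth et al. (2016), who also give an ellipsoid inner loop for the case where the feedback reveals exact subgradients.

**Zeroth-Order Optimization.** Our outer algorithm is the one-point method of Flaxman et al. (2005), analyzed with the potential of Zinkevich (2003). Our inner algorithm is a shallow-cut ellipsoid method (Nemirovski and Yudin, 1983; Grötschel et al., 1988). The idea of finding a cut from coordinate differences at a random nearby point is taken from Lee et al. (2018), who bound the additive error of such differences. We instead certify a *relative* error, by counting geometric scales. Carpentier (2024) uses a related geometric-growth argument to find cutting points. Belloni et al. (2015) tolerate more evaluation error than we do, using $\widetilde O(d_\Theta^{4.5})$ queries and a random-walk analysis. We use none of these optimization guarantees as a black box.

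### 1.3 Key Notations

Models lie in $\Theta\subset\mathbb R^{d_\Theta}$ and distribution parameters in $\Phi\subset\mathbb R^{d_\Phi}$. These sets have diameters $D_\Theta$ and $D_\Phi$. The distribution $\mathcal D(\theta)$ has density $p(z;\varphi(\theta))$, where $\varphi:\Theta\to\Phi$ is unknown. We write $\mathsf{KL}(\phi\|\phi')$ and $d_{\mathsf{TV}}(\phi,\phi')$ for divergences between the corresponding distributions, and put $\mathsf{PR}^*=\mathsf{PR}(\theta_{\mathsf{OPT}})$. Norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi$ denotes projection. As in Chen et al., $O(\cdot)$ hides dependence on the diameters, the loss bound and the Lipschitz constants.

### 1.4 Structure of the Paper

Section 2 fixes the setting and collects standard facts. Section 3 outlines the argument, and Section 4 gives it in full. Section 5 discusses limitations. Appendix A concerns the original formulation and is not used in the proof.

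## 2 Preliminaries

### 2.1 Problem Formulation

We make explicit the standing conventions of Chen et al.

- The loss takes values in $[0,F]$.
- The sets $\Theta$ and $\Phi=\varphi(\Theta)$ are known, compact and convex, and each contains $\mathbb B$. Their algorithms need this normalization to keep perturbed points feasible.
- The risk factors as $\mathsf{PR}(\theta)=\mathsf{PR}^\dagger(\varphi(\theta))$. This is the reparameterization identity in their Section 3.

### 2.2 Useful Facts

Beyond elementary convexity, we use three standard facts.

- **Pinsker's inequality.** $d_{\mathsf{TV}}\le\sqrt{\mathsf{KL}/2}$.
- **Azuma–Hoeffding.** Let $X_1,\dots,X_T$ be adapted, with $|X_t|\le c$ and conditional means at most $\mu$. Then $\sum_tX_t\le T\mu+c\sqrt{2T\log(1/p)}$ with probability at least $1-p$.
- **Smoothing** (Flaxman et al., 2005, Lemma 1 of the arXiv version). Let $g:\mathbb R^n\to\mathbb R$ be Lipschitz, $w$ uniform in the unit ball and $u$ uniform on the unit sphere. By the divergence theorem, $\nabla_x\,\mathbb E[g(x+\delta w)]=\frac n\delta\,\mathbb E[g(x+\delta u)u]$.

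We also need the classical shallow cut, which we prove for completeness.

**Lemma 1 (Shallow cut).** *For $0\ne v\in\mathbb R^k$, the set $\{x\in\mathbb B:\langle v,x\rangle\le\|v\|/(2k)\}$ lies in an explicit ellipsoid $\mathsf{Cut}(v)$ of volume at most $e^{-1/(32k)}\operatorname{vol}(\mathbb B)$.*

*Proof.* Assume $v=e_1$ and put $\lambda=1/(2k)$. Points of the set have $-1\le x_1\le\lambda$, so they lie in
$$\mathsf{Cut}(v)=\{x:\|x\|^2+\lambda(x_1+1)(x_1-\lambda)\le1\}.$$
Completing the square turns this inequality into $(1+\lambda)(x_1+c)^2+\sum_{i>1}x_i^2\le r$, for some $c$ and some $r\le1+5\lambda^2/4$. The squared volume ratio is $r^k/(1+\lambda)\le e^{5\lambda/8-3\lambda/4}=e^{-1/(16k)}$. ∎

## 3 An Overview of Our Proof

Let $d=d_\Theta+d_\Phi$, and let $\alpha=d\,(N_{\mathsf{KL}}/N)^{1/6}$ be the desired regret per sample. The $N$ samples would pay for $d^6/\alpha^6$ KL estimates.

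One-point gradient descent reaches average regret $\alpha$ in $d^2/\alpha^4$ rounds, provided its function values have bias at most $\alpha^2/\sqrt d$ (Section 4.1). The ellipsoid method meets this requirement, up to a logarithm, with $\widetilde O(d^3)$ estimates per round (Section 4.2). All inner calls together therefore use $\widetilde O(d^5/\alpha^4)$ estimates. This is an $O(\alpha)$ fraction of the budget, so their losses are affordable whatever they are (Section 4.3).

## 4 The Algorithm and Its Regret Guarantee

### 4.1 The Outer Algorithm: Descent with a Biased Oracle

**Assumption 1.** The function $\mathsf{PR}^\dagger:\Phi\to\mathbb R$ is convex, with Lipschitz constant $L^\dagger$.

> **Algorithm 1: $\mathsf{MinimizePR}$**, with $T$ rounds, batch size $b\ge1$ and radius $\delta\in(0,1)$.
>
> Start from $\phi_1=0$. For $t=1,\dots,T$:
>
> 1. Draw $u_t$ uniformly from the unit sphere, and set $\theta_t=\mathsf{LearnModel}(\phi_t+\delta u_t)$.
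> 2. Deploy $\theta_t$ on $b$ fresh samples, and let $Y_t$ be their average loss.
> 3. Set $\phi_{t+1}=\Pi_{(1-\delta)\Phi}\big(\phi_t-Y_tu_t/\sqrt T\big)$.

The targets are feasible because $(1-\delta)\Phi+\delta\mathbb B\subseteq\Phi$.

**Theorem 2 (Outer regret).** *Suppose Assumption 1 holds. Suppose also that, for every target $\phi$ and every past, the output $\hat\theta$ of $\mathsf{LearnModel}(\phi)$ satisfies $\mathbb E|\mathsf{PR}(\hat\theta)-\mathsf{PR}^\dagger(\phi)|\le\beta$. Then, with probability at least $1-p$,*
$$\frac1T\sum_{t=1}^T(Y_t-\mathsf{PR}^*)=O\left(\delta+\frac{\beta\sqrt{d_\Phi}}{\delta}+\frac{d_\Phi}{\delta}\sqrt{\frac{\log(e/p)}{T}}\right).$$

*Proof.* Put $\phi^\circ=(1-\delta)\varphi(\theta_{\mathsf{OPT}})$, $x_t=\phi_t-\phi^\circ$ and $g_t=\frac{d_\Phi}\delta Y_tu_t$. Projection does not increase the distance to $\phi^\circ$, so
$$\|x_{t+1}\|^2\le\|x_t\|^2-2Y_t\langle u_t,x_t\rangle/\sqrt T+F^2/T.$$
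Summing over $t$ gives
$$\sum_{t=1}^T\langle g_t,x_t\rangle\le\frac{d_\Phi}{2\delta}(D_\Phi^2+F^2)\sqrt T.\tag{1}$$

Extend $\mathsf{PR}^\dagger$ to a convex $L^\dagger$-Lipschitz function on $\mathbb R^{d_\Phi}$, and let $H(\phi)$ be its average over $\phi+\delta\mathbb B$. Then $H$ is convex and within $L^\dagger\delta$ of $\mathsf{PR}^\dagger$.

Write $\mathbb E_t$ for expectation given the rounds before $t$. By hypothesis, $\mathbb E_t[Y_t\mid u_t]$ is within $\beta$ of $\mathsf{PR}^\dagger(\phi_t+\delta u_t)$. Also, $\mathbb E_t|\langle u_t,x_t\rangle|\le D_\Phi/\sqrt{d_\Phi}$ by Cauchy–Schwarz. With the smoothing identity, we obtain
$$\mathbb E_tY_t\le H(\phi_t)+2L^\dagger\delta+\beta,\qquad
\mathbb E_t\langle g_t,x_t\rangle\ge\langle\nabla H(\phi_t),x_t\rangle-\frac{\beta D_\Phi\sqrt{d_\Phi}}\delta.$$
Convexity gives
$$H(\phi_t)-\langle\nabla H(\phi_t),x_t\rangle\le H(\phi^\circ)\le\mathsf{PR}^*+L^\dagger\delta(1+D_\Phi).$$
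Hence $X_t=Y_t-\mathsf{PR}^*-\langle g_t,x_t\rangle$ satisfies $\mathbb E_tX_t\le O(\delta+\beta\sqrt{d_\Phi}/\delta)$ and $|X_t|=O(d_\Phi/\delta)$. Apply Azuma–Hoeffding to $\sum_tX_t$ and add (1). ∎

### 4.2 The Inner Algorithm: Reaching a Target by Certified Cuts

**Objective Function.** For a target $\phi\in\Phi$, we minimize $f(\theta)=\mathsf{KL}(\phi\|\varphi(\theta))$. The following assumption and oracle are those of Chen et al.

**Assumption 2.** For all $\phi,\phi'\in\Phi$:

- **(a)** The function $\theta\mapsto\mathsf{KL}(\phi\|\varphi(\theta))$ is convex.
- **(b)** The function $\theta\mapsto\log p(z;\varphi(\theta))$ is $K(z)$-Lipschitz, with $\mathbb E_{z\sim p(\cdot;\phi)}K(z)\le L_{\mathsf{KL}}$.
- **(c)** $\|\phi-\phi'\|\le L_{\mathsf{TV}}\,d_{\mathsf{TV}}(\phi,\phi')$.

In (b), the original proof bounds $K(z)$ by the constant $L_{\mathsf{KL}}$. We need this only on average.

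**Definition 1 (Oracle $\mathsf{EstimateKL}$).** A *query* at $\theta\in\Theta$ uses $N_{\mathsf{KL}}=N_{\mathsf{KL}}(\epsilon_{\mathsf{KL}},p_{\mathsf{KL}})$ fresh samples from $\mathcal D(\theta)$. It returns a number $\hat f(\theta)$ that is within $\epsilon_{\mathsf{KL}}$ of $f(\theta)$ with probability at least $1-p_{\mathsf{KL}}$.

Choose $\theta_\phi$ with $\varphi(\theta_\phi)=\phi$, so that $f(\theta_\phi)=0$. Integrating (b), and combining (c) with Pinsker's inequality and Assumption 1, gives
$$0\le f(\theta)\le L_{\mathsf{KL}}D_\Theta,\qquad|\mathsf{PR}(\theta)-\mathsf{PR}^\dagger(\phi)|\le L^\dagger L_{\mathsf{TV}}\sqrt{f(\theta)}.\tag{2}$$

**Algorithm.** Each coordinate of a subgradient lies between the backward and forward difference quotients. We cut when these nearly agree. To measure agreement, fix $\epsilon\in(0,1]$ and put
$$k=d_\Theta,\qquad\rho=\frac1{6k},\qquad\Lambda=\log\frac{D_\Theta}{\epsilon^2}.$$
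Call the numbers $0$ and $\pm\epsilon(1+\rho)^j$, for $j=0,1,2,\dots$, *marks*. Let $J=O(k\Lambda)$ be the number of marks in $[-1/\epsilon,1/\epsilon]$, and set
$$m=2kJ,\qquad h=\frac{\rho}{(m+1)\sqrt k},\qquad S=\lceil256k^2\Lambda\rceil.$$

> **Algorithm 2: $\mathsf{LearnModel}(\phi)$**, with accuracy $\epsilon$.
>
> Start from the ellipsoid $E=D_\Theta\mathbb B$. Repeat the following trial $S$ times, each time in affine coordinates in which the current $E$ is the unit ball.
>
> 1. Draw $y$ uniformly from the grid $\{h,2h,\dots,mh\}^k$. The $2k+1$ points $y$ and $y\pm he_i$ all have norm at most $\rho$.
> 2. If one of them, $y'$, is outside $\Theta$, choose $v\neq0$ with $\langle v,x-y'\rangle\le0$ for all $x\in\Theta$. Replace $E$ by $\mathsf{Cut}(v)$.
> 3. Otherwise query all of them, and put $a_i=\hat f(y)-\hat f(y-he_i)$ and $v_i=\hat f(y+he_i)-\hat f(y)$. Replace $E$ by $\mathsf{Cut}(v)$ if
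> $$v_i-a_i\le\rho|v_i|+6\epsilon\quad\text{for all }i.\tag{3}$$
> Here $\mathsf{Cut}(0)$ means $\mathsf{Cut}(e_1)$.
>
> Return the queried model with the smallest estimate, or any model if none was queried.

The algorithm makes at most $Q=(2k+1)S=O(k^3\Lambda)$ queries.

**Theorem 3 (Inner accuracy).** *Suppose Assumptions 1 and 2 hold, $\epsilon_{\mathsf{KL}}\le\epsilon$, and $L_{\mathsf{KL}}D_\Theta\le1/\epsilon$. Then the output $\hat\theta$ of Algorithm 2 satisfies*
$$\mathbb E|\mathsf{PR}(\hat\theta)-\mathsf{PR}^\dagger(\phi)|=O\big(k^2\sqrt{\Lambda\epsilon}+Qp_{\mathsf{KL}}\big).$$

*Proof.* For the analysis, clip every answer so that it is within $\epsilon$ of the true value. This changes the run with probability at most $Qp_{\mathsf{KL}}$, and so changes the expectation by at most $FQp_{\mathsf{KL}}$. By (2), we have $0\le f\le1/\epsilon$.

*Step 1: given the past, each trial cuts with probability at least $1/2$.* For a grid point $y$ with $y\pm he_i\in\Theta$, consider the true differences
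$$A_i=f(y)-f(y-he_i),\qquad V_i=f(y+he_i)-f(y).$$
Call $y$ *$i$-bad* if they are defined and $(A_i,V_i]$ contains a mark. Along a grid line in direction $e_i$, these intervals are disjoint by convexity, and they lie in $[-1/\epsilon,1/\epsilon]$. So at most $J$ of the $m$ points on the line are $i$-bad. With probability at least $1-kJ/m=1/2$, the point $y$ is therefore not bad for any $i$.

Suppose such a $y$ reaches line 3. For each $i$, the numbers $A_i$ and $V_i$ lie between the same two consecutive marks, so $V_i-A_i\le\rho|V_i|+\epsilon$. Thus
$$v_i-a_i\le V_i-A_i+4\epsilon\le\rho(|v_i|+2\epsilon)+5\epsilon\le\rho|v_i|+6\epsilon,$$
and the test (3) passes.

*Step 2: unless a good model is queried, the cuts preserve a small ball.* In the original coordinates, let $Z=(1-\epsilon^2)\theta_\phi+\epsilon^2\mathbb B$. By convexity, $Z\subseteq\Theta$ and $f\le\epsilon$ on $Z$. Put
$$\gamma=16\epsilon\sqrt k/h=O(k^4\Lambda\epsilon),$$
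and let $\mathcal F$ be the event that every queried model has $f>\gamma+\epsilon$. We show by induction that, on $\mathcal F$, the ellipsoid $E$ always contains $Z$.

This holds initially. Suppose it holds before a trial, and let $x\in Z$. A cut in line 2 has $\langle v,x\rangle\le\langle v,y'\rangle\le\rho\|v\|$, so it keeps $x$ by Lemma 1.

Now consider a cut in line 3. The point $y$ is interior to $\Theta$, so $f$ has a subgradient there. Let $s$ be $h$ times this subgradient. Then
$$a_i-2\epsilon\le A_i\le s_i\le V_i\le v_i+2\epsilon.$$
By (3), $|v_i-s_i|\le\rho|v_i|+8\epsilon$, and hence $\|v-s\|\le\rho\|v\|+8\epsilon\sqrt k$. On $\mathcal F$ we also have $\langle s,x-y\rangle\le h(f(x)-f(y))<-h\gamma$. Since $\|x-y\|\le2$ and $\|y\|\le\rho$,
$$\begin{aligned}\langle v,x\rangle&=\langle s,x-y\rangle+\langle v-s,x-y\rangle+\langle v,y\rangle\\&<-h\gamma+16\epsilon\sqrt k+3\rho\|v\|=\frac{\|v\|}{2k}.\end{aligned}$$
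The strict inequality rules out $v=0$, and Lemma 1 again keeps $x$.

*Step 3: compare volumes.* Let $W$ be the final volume of $E$ divided by its initial volume. By Step 1 and Lemma 1,
$$\mathbb EW\le\Big(\frac{1+e^{-1/(32k)}}2\Big)^S\le e^{-S/(128k)}\le e^{-2k\Lambda}.$$
On $\mathcal F$, Step 2 gives $W\ge(\epsilon^2/D_\Theta)^k=e^{-k\Lambda}$. Markov's inequality yields $\Pr(\mathcal F)\le e^{-k\Lambda}\le\epsilon^2$.

Outside $\mathcal F$, the returned model has $f(\hat\theta)\le\gamma+3\epsilon$. By (2), the expectation in the theorem is at most
$$L^\dagger L_{\mathsf{TV}}\sqrt{\gamma+3\epsilon}+F\epsilon^2+FQp_{\mathsf{KL}}.\qquad∎$$

### 4.3 Putting the Two Levels Together

**Theorem 4 (Regret in $N$).** *Suppose Assumptions 1 and 2 hold, and that the oracle tolerances satisfy*
$$\epsilon_{\mathsf{KL}}\le\frac1{d_\Theta}\Big(\frac{N_{\mathsf{KL}}}N\Big)^{2/3},\qquad p_{\mathsf{KL}}\le\frac{N_{\mathsf{KL}}}N.\tag{4}$$
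*Run Algorithms 1 and 2 with the parameters in (5) below. Then, for every $p\in(0,1)$, with probability at least $1-p$,*
$$\mathcal R_N=O\left((d_\Theta+d_\Phi)\,N_{\mathsf{KL}}^{1/6}\,N^{5/6}\sqrt{\log\frac{eN}p}\right).$$

Condition (4) can always be met, for instance by $\epsilon_{\mathsf{KL}}=N^{-2/3}/d_\Theta$ and $p_{\mathsf{KL}}=1/N$. It also covers the values chosen in the proof of Chen et al., namely $\epsilon_{\mathsf{KL}}=\frac1{4d_\Theta}(N_{\mathsf{KL}}/N)^{2/3}$ and $p_{\mathsf{KL}}=pN_{\mathsf{KL}}/(3N)$. So no additional cost is hidden in $N_{\mathsf{KL}}$.

*Proof.* Let $d=d_\Theta+d_\Phi$, $M=N/N_{\mathsf{KL}}$ and $\alpha=dM^{-1/6}$. We must show that $\mathcal R_N=O(\alpha N\sqrt{\log(eN/p)})$. Take
$$\epsilon=\frac{M^{-2/3}}{d_\Theta},\qquad\delta=\alpha,\qquad T=\Big\lceil\frac{d^2}{\alpha^4}\Big\rceil,\qquad b=\Big\lfloor\frac NT\Big\rfloor-QN_{\mathsf{KL}}.\tag{5}$$
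Spend any leftover samples on an arbitrary model. If $\alpha\ge1$ or $b<1$, spend all samples that way.

If $\alpha\ge1$ or $\epsilon L_{\mathsf{KL}}D_\Theta>1$, then $\alpha$ is bounded below by a constant and $\mathcal R_N\le FN$ suffices. Assume neither holds. Then $d<M^{1/6}$, so $\Lambda=O(\log M)$. In particular, $\Lambda=O(M^{1/6})=O(d/\alpha)$ and $Q=O(d^4/\alpha)$.

*Samples outside the batches.* Since $N=N_{\mathsf{KL}}d^6/\alpha^6$,
$$N-Tb\le T(QN_{\mathsf{KL}}+1)=O(N_{\mathsf{KL}}d^6/\alpha^5)=O(\alpha N).$$
If $b<1$, this says $N=O(\alpha N)$, and we are done. Otherwise these $N-Tb$ samples, which include all inner queries, contribute $O(\alpha N)$ to the regret.

*Samples in the batches.* Since $\epsilon=\alpha^4/(d^4d_\Theta)$ and $p_{\mathsf{KL}}\le\alpha^6/d^6$, Theorem 3 gives
$$\beta=O\big(d_\Theta^{3/2}d^{-2}\alpha^2\sqrt\Lambda+d^{-2}\alpha^5\big)=O\big(\alpha^2\sqrt{\Lambda/d}\big).$$
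By Theorem 2 and $Tb\le N$, with probability at least $1-p$ the batches contribute
$$b\sum_{t=1}^T(Y_t-\mathsf{PR}^*)\le N\cdot O\big(\alpha+\alpha\sqrt\Lambda+\alpha\sqrt{\log(e/p)}\big).$$
Adding the two contributions and using $\Lambda=O(\log N)$ completes the proof. ∎

## 5 Practical Considerations and Future Work

Apart from the KL oracle, the algorithm needs only matrix arithmetic, separation for $\Theta$ and projection onto $\Phi$. It does not need to know the Lipschitz constants. We have not optimized the numerical constants, and they are large. Assumption 2(b) enters only through the boundedness of the KL divergence in (2), so boundedness could replace it. We make no claim that the exponent $5/6$ is optimal, and determining the best rate in this model is a natural next question.

## A Remarks on the Original Formulation

**Why We Specify the Tolerances.** The formal theorem of Chen et al. asserts only that suitable $\epsilon_{\mathsf{KL}}$ and $p_{\mathsf{KL}}$ exist. Read without restriction, this holds for every algorithm.

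To see this, take $\phi\ne\phi'$ and $\epsilon_{\mathsf{KL}}<\mathsf{KL}(\phi\|\phi')/2$. The oracle then distinguishes the two distributions with error probability at most $p_{\mathsf{KL}}$. By Assumption 2(b) they are mutually absolutely continuous, so their $N$-fold products have total variation distance less than $1$. A small enough $p_{\mathsf{KL}}$ therefore forces $N_{\mathsf{KL}}>N$, and the bound follows from $\mathcal R_N\le FN$. The substance of the theorem is thus the bound at the tolerances chosen in its proof, which Theorem 4 covers.

**Why We Modify the Algorithm.** The original analysis bounds the squared norm of a two-point gradient estimate by $O(d_\Phi)$. That bound applies when both values come from the same Lipschitz function. With independent samples, the estimate can have size of order $1/\delta$. The following example shows that the conclusion is affected.

Let $\Theta=\Phi=[-1,1]$ and $\varphi(\theta)=\theta$, with
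$$z\sim\mathcal N((\theta,0),I_2),\qquad\ell(z;\theta)=|\theta|+2\cdot\mathbf 1\{z_2>0\}.$$
Then $\mathsf{PR}(\theta)=|\theta|+1$ and $\mathsf{KL}(\phi\|\theta)=(\phi-\theta)^2/2$, and all assumptions hold. The clipped sample mean gives an oracle with $N_{\mathsf{KL}}=O(\epsilon_{\mathsf{KL}}^{-2}\log(2/p_{\mathsf{KL}}))$. Fix $p=1/2$ and let $M=N/N_{\mathsf{KL}}\to\infty$. At the original tolerances, $N$ is polynomial in $M$, so the claimed regret is $o(N)$.

Up to rounding, the original parameters are $S=4M^{2/3}$ inner steps, $T\sim M^{1/3}/16$ outer rounds, radius $\delta=M^{-1/6}$ and step size $\eta=T^{-1/2}\ge4\delta$. The outer step has length $\frac\eta{2\delta}|\ell^+-\ell^-|$, where $\ell^+$ and $\ell^-$ are single independent loss samples.

The indicators in these two losses differ with probability $1/2$, independently across rounds. When they differ, the step has length at least $2$, so the next iterate is $\pm(1-\delta)$. With probability $1-o(1)$, at least a fraction $1/2-o(1)$ of the inner calls therefore have targets with $|\phi|\ge1-2\delta$.

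With probability at least $1-p/3$, all KL estimates are accurate. The original inner iteration then starts at $\theta_1=0$ and has the form
$$\theta_{s+1}=\Pi_{(1-\sqrt{\epsilon_{\mathsf{KL}}})\Theta}\big(\theta_s-S^{-1/2}(\theta_s-\phi+\xi_s)\big),\qquad|\xi_s|\le\sqrt{\epsilon_{\mathsf{KL}}}.$$
Comparing $\theta_s$ with the projection of $\phi$ gives
$$|\theta_s-\phi|\le(1-S^{-1/2})^{s-1}+3\sqrt{\epsilon_{\mathsf{KL}}}.$$
The deployed models are $\theta_s\pm\sqrt{\epsilon_{\mathsf{KL}}}$. So at least a fraction $1/2-o(1)$ of all samples are drawn at models with $|\theta|=1-o(1)$.

Each sample contributes $|\theta|$ plus an independent fair sign to the regret. Hence $\mathcal R_N\ge(1/2-o(1))N$ with probability at least $5/6-o(1)$, which contradicts the claimed bound at these parameter values.
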